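# Safety Theorems for a Probabilistic Fuzzy Description Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Formulae of probabilistic fuzzy first-order logic with two free variables define new transition probabilities from old ones. They are therefore candidate role constructors for the fuzzy description logic of *probably*. We determine which of them are safe for bisimulation over discrete probabilistic models, in analogy to van Benthem's safety theorem. A formula that defines subprobabilities is safe iff it can be approximated, uniformly in total variation, by programs built from roles and tests by composition and preferential union (retry on failure). The number of steps per attempt and the rank of the tests can be bounded linearly in the depth of the formula, and approximation cannot be avoided. A formula that defines a proper role, with total mass 0 or 1 at each state, is safe for behavioural *distance* iff it is equivalent to a finite randomized schedule that observes only which roles are enabled. Both results also hold over finite models.

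## 1 Introduction

Description logics let us build roles as well as concepts. If $r$ picks a random acquaintance, we may want a role that picks an acquaintance of an acquaintance, or one that draws an acquaintance and draws again if the first is unsuitable. Such a constructor should be *safe*: it should not separate states that behave alike. For relations, van Benthem [1998] proved that the safe first-order constructors are exactly those generated from atomic relations and tests by composition, union and antidomain.

We ask the same question for the fuzzy description logic $\mathcal{ALC}(\mathsf P)$, whose modality *probably* takes expected truth values. Wild, Schröder, Pattinson and König [2019] embed this logic into a first-order logic $\mathsf{FO}(\mathsf P)$. They show that every formula $\phi(x)$ that is non-expansive for behavioural distance can be approximated by concepts of bounded rank. They also note that formulae $\phi(x,y)$ can express one-step and two-step transition probabilities. Which formulae $\phi(x,y)$ are safe?

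The question has two readings, depending on whether bisimilarity or behavioural distance is to be preserved. For bisimilarity, we show that *a formula defining subprobabilities is safe iff it is a uniform limit, in total variation, of programs built from roles and tests by composition and preferential union* (Theorem 3.6). For distance, we show that *a formula defining a proper role is safe iff it is equivalent to a finite randomized schedule* (Theorem 3.7). Such a schedule cannot consult any atomic concept.

The classical proof applies the modal characterization theorem to $\exists y.\,(\phi(x,y)\wedge F(y))$ for a fresh predicate $F$. The probabilistic counterpart is $\sum_y\phi(x,y)F(y)$, but $\mathsf{FO}(\mathsf P)$ has no quantifier that sums over all states. Approximating each summand does not help, since small errors add up. Indeed, the first theorem fails if a suitable continuous connective is added to the logic (Proposition 7.1). Our proof writes a safe formula as a density on paths and recovers the density as a mixed derivative of the formula. We control this derivative using the fact that formulae are piecewise polynomial on finite models.

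Proofs not given in the text are in the appendix.

**Related Work.** The relational safety theorem has been extended to monadic second-order logic [Hollenberg, 1998] and to finite structures [van Benthem, ten Cate and Yang, 2026]. Hansen and Poiger [2025] give a sufficient condition for safety in many-valued coalgebraic dynamic logics. The quantitative characterization theorems of Wild et al. [2019] and Wild and Schröder [2021] concern formulae with one free variable. We know of no earlier expressive completeness result for safe probabilistic constructors. Our tests and composition are those of Kozen's [1985] probabilistic PDL. Preferential union is familiar from algebras of partial functions and occurs in a preservation theorem of Bogaerts et al. [2024].

Several ingredients adapt standard ideas. These are copying states to defeat equality [Janin and Walukiewicz, 1996], Lipschitz bounds for continuous selections of smooth functions [Scholtes, 2012], and rejection sampling [von Neumann, 1951]. The proof of Theorem 3.7 is in the spirit of Rost's [1971] description of stopping distributions.

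## 2 Fuzzy Probabilistic Logics and Behavioural Distances

We use the setting of Wild et al. [2019], restoring the role indices that they suppress. Fix finite sets of atomic concepts $A$ and roles $r$. A *model* $\mathcal I$ consists of a set $\Delta^{\mathcal I}$ of states, *labels* $A(a)\in[0,1]$, and *rows* $r_a=r(a,\cdot)$. Each row is either zero or a discrete probability distribution on $\Delta^{\mathcal I}$. The set of roles *enabled* at $a$ is $e(a)=\{r\mid r_a\ne0\}$. We write $\mathrm E_\mu f=\sum_b\mu(b)f(b)$ and $\|\mu\|=\sum_b|\mu(b)|$.

Concepts of $\mathcal{ALC}(\mathsf P)$ and formulae of $\mathsf{FO}(\mathsf P)$ are given by
$$C::=q\mid A\mid C\ominus q\mid\neg C\mid C\sqcap C\mid \mathsf P r.\,C,$$
$$\phi::=q\mid A(x)\mid x=y\mid\phi\ominus q\mid\neg\phi\mid\phi\sqcap\phi\mid\exists x.\,\phi\mid x\mathsf P_r\lceil y:\phi\rceil,$$
with $q\in\mathbb Q\cap[0,1]$. Here $\ominus$ is truncated subtraction, $\neg$ is $1-(\cdot)$, $\sqcap$ is minimum (with dual $\sqcup$), $\exists$ is supremum, and equality is two-valued. The value of $\mathsf Pr.\,C$ at $a$ is $\mathrm E_{r_a}C$. Likewise, $x\mathsf P_r\lceil y:\phi\rceil$ averages $\phi$ over $y$, drawn from the $r$-row of $x$.

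We write $\mathsf{FO}^+(\mathsf P)$ for the extension of $\mathsf{FO}(\mathsf P)$ by truncated sum $\phi\oplus\psi=\min(\phi+\psi,1)$ and product $\phi\cdot\psi$. The *rank* of a concept is its nesting depth of $\mathsf P$ and atomic concepts. The *depth* of a formula is one plus its nesting depth of $\mathsf P$; existential quantifiers do not count.

A *bounded morphism* $f:\mathcal I\to\mathcal J$ is a label-preserving map with $r(f(a),b)=\sum_{f(a')=b}r(a,a')$ for all $r,a,b$. These maps are the functional probabilistic bisimulations.

Distances between states of different models are taken in the disjoint union. The *depth-$j$ distances* are $d_0=0$ and
$$d_{j+1}(a,b)=\max\Big(\max_A|A(a)-A(b)|,\ \max_r\sup_f|\mathrm E_{r_a}f-\mathrm E_{r_b}f|\Big),$$
where $f$ ranges over the $[0,1]$-valued maps that are non-expansive for $d_j$. In particular, $d_1(a,b)=1$ if $e(a)\neq e(b)$.

The *behavioural distance* $d^G(a,b)$ is the infimum of all $\epsilon$ such that Duplicator wins the following game from $(a,b,\epsilon)$. She wins at once if $\epsilon=1$. Otherwise she loses if $e(a)\ne e(b)$ or some label differs by more than $\epsilon$. If play continues, Spoiler picks $r\in e(a)$. Duplicator picks a coupling $\mu$ of $r_a,r_b$ and a $[0,1]$-valued function $\epsilon'$ on pairs with $\mathrm E_\mu\epsilon'\le\epsilon$. Spoiler then picks $(a',b')$ in the support of $\mu$, and play moves to $(a',b',\epsilon'(a',b'))$. Duplicator wins every play that she does not lose.

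**Theorem 2.1** (Wild et al. [2019, Sections 3 and 4]).

1. *We have $d_j\le d_{j+1}\le d^G$, and $d^G(a,f(a))=0$ for bounded morphisms $f$.*
2. *For non-zero rows, the supremum in the definition of $d_{j+1}$ equals the infimum of $\mathrm E_\mu d_j$ over all couplings $\mu$ of $r_a,r_b$.*
3. *On every model, $d_j$ is totally bounded, and the concepts of rank at most $j$ form a uniformly dense subset of the $[0,1]$-valued maps that are non-expansive for $d_j$.*
4. *There is a final model, which receives a bounded morphism from every model.*

**Lemma 2.2.** *For all $j$ and $\delta>0$ there are finitely many concepts $D_i$ of rank at most $j$ such that $d_j(a,b)\le\max_i|D_i(a)-D_i(b)|+\delta$ for all states $a,b$ of all models.*

*Proof.* Take a finite $\delta/4$-net of states $c_i$ in the final model, and let $D_i$ approximate $d_j(c_i,\cdot)$ within $\delta/4$. ∎

**Lemma 2.3.** *Let $\rho:\Delta^{\mathcal I}\times\Delta^{\mathcal J}\to[0,1]$. Suppose that whenever $\rho(a,b)<1$, we have $e(a)=e(b)$, all labels differ by at most $\rho(a,b)$, and for each $r\in e(a)$ some coupling $\mu$ of $r_a,r_b$ has $\mathrm E_\mu\rho\le\rho(a,b)$. Then $d^G\le\rho$.*

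*Proof.* Duplicator always plays these couplings and $\epsilon'=\rho$. ∎

## 3 Programs and Safety

A formula $\phi(x,y)$ defines a matrix in every model. We write $\phi_a=\phi(a,\cdot)$, call $\|\phi_a\|$ the *mass* at $a$, and put $\langle\phi\rangle f(a)=\sum_b\phi(a,b)f(b)$. This notation and the next definition apply to any assignment of non-negative matrices to models.

**Definition 3.1.** A formula $\phi(x,y)$ is *substochastic* if its mass is always at most $1$. It *defines a role* if its mass is always $0$ or $1$. It is *safe* if
$$\phi^{\mathcal J}(f(a),b)=\sum_{f(a')=b}\phi^{\mathcal I}(a,a')$$
for every bounded morphism $f:\mathcal I\to\mathcal J$ and all $a,b$. A substochastic $\phi$ is *metrically safe* if, for a fresh atomic concept $F$, the property $\langle\phi\rangle F$ is non-expansive for $d^G$ over the extended signature.

Safety says that bounded morphisms remain bounded morphisms when $\phi$ is added to the roles. Metric safety says that the new concept $\mathsf P\phi.\,F$ is bisimulation-invariant in the sense of Wild et al. It implies safety: interpret $F$ as the indicator of $\{b\}$ in $\mathcal J$ and of $f^{-1}(b)$ in $\mathcal I$.

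**Definition 3.2.** *Programs* are given by $\pi::=r\mid C?\mid\pi;\pi\mid\pi\triangleright\pi$, where $C$ is an $\mathcal{ALC}(\mathsf P)$-concept. The test $C?$ is the diagonal matrix with entries $C(a)$, composition is matrix product, and *preferential union* is
$$(\pi\triangleright\pi')_a=\pi_a+(1-\|\pi_a\|)\,\pi'_a .$$
A *chain* is a composite of roles and tests.

Thus $\pi\triangleright\pi'$ runs $\pi$ and, on failure, returns to the starting state and runs $\pi'$. This operation is associative.

**Lemma 3.3.** *Every program is substochastic, safe and definable in $\mathsf{FO}^+(\mathsf P)$. Its mass is Lipschitz for some $d_j$. For a chain with $k$ role occurrences and tests of rank at most $i$, one can take $j=i+k$.*

**Example 3.4.** The program $(r;A?)\triangleright r$ draws a successor $z$, keeps it with probability $A(z)$, and otherwise draws again. It defines a role. It is expressible in $\mathsf{FO}(\mathsf P)$ itself, by
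$$x\mathsf P_r\lceil z:x\mathsf P_r\lceil z':(z=y\sqcap z'=y)\sqcup(z=y\sqcap A(z))\sqcup(z'=y\sqcap\neg A(z))\rceil\rceil .$$

**Definition 3.5.** *Schedules* are given by
$$\sigma::=\mathsf{skip}\mid\mathsf{abort}\mid r;\sigma\mid\sigma+_q\sigma\mid\mathsf{if}\ r\ \mathsf{then}\ \sigma\ \mathsf{else}\ \sigma .$$
Here $\mathsf{skip}$ and $\mathsf{abort}$ are the identity and zero matrices, and $\sigma+_q\sigma'=q\sigma+(1-q)\sigma'$ for rational $q\in[0,1]$. The conditional tests whether $r$ is enabled at the current state.

We can now state the main results, which are proved in Section 6.

**Theorem 3.6 (Safety).** *For an $\mathsf{FO}^+(\mathsf P)$-formula $\phi(x,y)$ of depth $n$, the following are equivalent.*

1. *$\phi$ is substochastic and safe.*
2. *For every $\epsilon>0$ there is a program $\pi$ with $\|\phi_a-\pi_a\|\le\epsilon$ for all states $a$ of all models.*

*In (2), $\pi$ can be taken to be a preferential union of chains, each with fewer than $n$ role occurrences and with tests of rank at most $2n$.*

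**Theorem 3.7 (Metric safety).** *An $\mathsf{FO}^+(\mathsf P)$-formula $\phi(x,y)$ that defines a role is metrically safe iff it is equivalent to a schedule. Every schedule is definable in $\mathsf{FO}(\mathsf P)$ without $\exists$.*

Both theorems apply in particular to $\mathsf{FO}(\mathsf P)$-formulae. Both remain true if hypotheses and conclusions are restricted to finite models.

## 4 Path Densities

In this section and the next, fix a safe $\mathsf{FO}^+(\mathsf P)$-formula $\phi(x,y)$ of depth $n$. We first control its individual entries. Given states $b$ in $\mathcal I$ and $b'$ in $\mathcal J$, we *mark* them by a new atomic concept that is $1$ at $b,b'$ and $0$ elsewhere. We write $d_j^\bullet$ for the resulting distances.

**Lemma 4.1.** *There is a constant $L$, depending only on $\phi$, such that*
$$|\phi^{\mathcal I}(a,b)-\phi^{\mathcal J}(a',b')|\le L\max\big(d^\bullet_n(a,a'),\,d^\bullet_n(b,b')\big).$$

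The proof splits each unmarked state into many copies. Safety ensures that the entry does not change, and equalities between sampled unmarked states become improbable.

A *path* of length $k\geq 0$ is a sequence $p=a_0r_1a_1\cdots r_ka_k$ whose *step probabilities* $p_i=r_i(a_{i-1},a_i)$ are positive. Its *role word* is $r_1\cdots r_k$, and $\Pr(p)=p_1\cdots p_k$. The following construction isolates the contribution of a single path.

**Definition 4.2.** Let $p$ be a path in $\mathcal I$, and let $\bar t=(t_1,\dots,t_k)$ with $0<t_i\le p_i$. The model $\mathcal I[p;\bar t]$ extends $\mathcal I$ by fresh states $\hat a_0,\dots,\hat a_k$. Each $\hat a_i$ has the labels and rows of $a_i$, except that for $i<k$, mass $t_{i+1}$ in its $r_{i+1}$-row is moved from $a_{i+1}$ to $\hat a_{i+1}$.

**Lemma 4.3.** *There is a number $w(p)\ge0$ such that, for all $\bar t$ as above,*
$$\phi^{\mathcal I[p;\bar t]}(\hat a_0,\hat a_k)=w(p)\,t_1\cdots t_k .$$

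We call $w$ the *density* of $\phi$. For any non-negative function $u$ on paths, put
$$K_u(a,b)=\sum\{\Pr(p)\,u(p)\mid p\text{ a path from $a$ to $b$ of length}<n\}.$$

**Lemma 4.4.** *In every model, $\phi=K_w$.*

For paths $p=a_0r_1\cdots a_k$ and $p'=b_0r_1\cdots b_k$ with the same role word, possibly in different models, put $d_j(p,p')=\max_id_j(a_i,b_i)$.

**Lemma 4.5.** *If all step probabilities of $p$ and $p'$ are at least $t>0$, then*
$$t^k\,|w(p)-w(p')|\le 2nL\,d_n(p,p').$$

## 5 Uniform Continuity

The bound in Lemma 4.5 degenerates for improbable paths, and such paths can together carry all the mass. We need a bound that does not involve $t$.

Call two finite models *compatible* if they have the same states and the same enabled roles at each state. For compatible $\mathcal K,\mathcal K'$, let $\|\mathcal K-\mathcal K'\|$ be the maximum of all label differences $|A^{\mathcal K}(c)-A^{\mathcal K'}(c)|$ and all row differences $\|r_c^{\mathcal K}-r_c^{\mathcal K'}\|$.

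**Lemma 5.1.** *There is a constant $L'$, depending only on $\phi$, with the following property. If $p$ is a path of length less than $n$ in both of two compatible finite models $\mathcal K,\mathcal K'$, then*
$$|w^{\mathcal K}(p)-w^{\mathcal K'}(p)|\le L'\,\|\mathcal K-\mathcal K'\|.$$

*Proof sketch.* Interpolate linearly between the models with a parameter $s$, and apply Definition 4.2. The value of $\phi$ is then $w(s)\,t_1\cdots t_k$. It is also a continuous selection from finitely many polynomials in $s$ and $\bar t$. The number of these polynomials grows with the model, but their degrees and coefficient sums are bounded in terms of $\phi$. Applying $\partial_s\partial_{t_1}\cdots\partial_{t_k}$ therefore bounds $w'(s)$ at all but finitely many $s$. ∎

Behaviourally close paths in finite models can be realized as a single path in two close compatible models. Together with Lemma 4.5, which lets us pass to infinite models, this gives the estimate we need.

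**Theorem 5.2.** *Let $p,p'$ be paths of length less than $n$ with the same role word, and let $0<\delta<1$. If $d_n(p,p')\le\delta$, then*
$$|w(p)-w(p')|\le2L'\,\delta^{2^{-n}}.$$

## 6 Proofs of the Main Results

We first approximate by sums of chains, and then use rejection sampling to replace sums by preferential unions.

**Lemma 6.1.** *Let $u\ge0$ be a function on paths of length less than $n$ that is uniformly continuous for $d_j$ on the paths of each role word. Then $u$ is bounded. Moreover, for every $\epsilon>0$ there is a finite sum $S$ of chains, each with fewer than $n$ role occurrences and tests of rank at most $j$, such that $\|(K_u)_a-S_a\|\le\epsilon$ for all states $a$ of all models.*

Put $g(s)=\int_0^1e^{-sv}\,dv$, so that $s\,g(s)=1-e^{-s}$. For a non-negative row $\nu$ of finite mass, put $T(\nu)=g(\|\nu\|)\,\nu$. Since $g$ and $|g'|$ are at most $1$ on $[0,\infty)$,
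$$\|T(\nu)-T(\nu')\|\le(1+\|\nu\|)\,\|\nu-\nu'\|.\tag{1}$$

**Lemma 6.2.** *Let $S=\gamma_1+\dots+\gamma_l$ be a sum of chains. Let $\pi_N$ be the preferential union of $N$ copies of*
$$(\tfrac1N?;\gamma_1)\triangleright\dots\triangleright(\tfrac1N?;\gamma_l).$$
*Then $\|(\pi_N)_a-T(S_a)\|\to0$ as $N\to\infty$, uniformly over all states of all models.*

*Proof of Theorem 3.6.* Safety and substochasticity pass to limits in total variation, so (2) implies (1) by Lemma 3.3.

Assume (1), and let $0<\epsilon<1$. By Lemma 4.4, Theorem 5.2 and Lemma 6.1, $\phi$ is a uniform limit of sums of chains with fewer than $n$ role occurrences and tests of rank at most $n$. By Lemma 3.3, its mass $m(a)=\|\phi_a\|$ is therefore uniformly continuous for $d_{2n}$.

The function $\Lambda(m)=-\ln(1-(1-\epsilon)m)/m$ extends continuously to $[0,1]$. Hence
$$u(p)=\Lambda(m(a_0))\,w(p),$$
where $a_0$ is the first state of $p$, is uniformly continuous for $d_{2n}$. The row $(K_u)_a=\Lambda(m(a))\,\phi_a$ has mass $-\ln(1-(1-\epsilon)m(a))\le\ln(1/\epsilon)$. It follows that
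$$T((K_u)_a)=(1-\epsilon)\,\phi_a .$$
By Lemma 6.1 and (1), there is a sum $S$ of chains of the required form with $\|T(S_a)-(1-\epsilon)\phi_a\|\le\epsilon$ everywhere. Lemma 6.2 now gives a program within $3\epsilon$ of $\phi$. ∎

We turn to metric safety. The *trace* of a path $a_0r_1\cdots r_ka_k$ is the sequence $e(a_0)\,r_1\cdots r_k\,e(a_k)$.

**Lemma 6.3.** *Suppose that $\phi$ defines a role and is metrically safe. Then $\|\phi_a\|$ depends only on $e(a)$. For paths $p$ of length less than $n$, the density $w(p)$ depends only on the trace of $p$.*

The idea is to modify a model and shift $F$ at the same time, so that the shift alone uses up all the deviation that non-expansiveness allows. Then $\phi$ cannot react to the modification.

**Lemma 6.4.** *Every schedule is metrically safe and is definable in $\mathsf{FO}(\mathsf P)$ without $\exists$.*

*Proof of Theorem 3.7.* By Lemma 6.4, it remains to construct a schedule for a metrically safe $\phi$ that defines a role.

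Write $w(\tau)$ for the density of paths with trace $\tau$, and put $w(\tau)=0$ for traces of length at least $n$. Every trace occurs in a finite model with rational labels and probabilities, so $w(\tau)$ is rational.

If $\tau$ ends in the set $e(a)$, put $V(\tau,a)=\sum_p\Pr(p)\,w(\tau*p)$. Here $p$ ranges over the paths from $a$, and $\tau*p$ is $\tau$ continued by the trace of $p$, with the shared set $e(a)$ written once. Then
$$V(\tau,a)=w(\tau)+\sum_{r\in e(a)}\sum_b r(a,b)\,V(\tau\,r\,e(b),\,b).\tag{2}$$

We show by induction on length that $V(\tau,\cdot)$ is a constant $v(\tau)$. For length $0$, we have $V(\tau,a)=\|\phi_a\|$, and Lemma 6.3 applies. Suppose that the claim holds for a trace $\tau$ ending in $e$. For any choice of states $b_r$, $r\in e$, there is a state $a$ with $e(a)=e$ whose $r$-row is concentrated on $b_r$ for each $r\in e$. The $b_r$ can be varied independently. So (2) forces $V(\tau\,r\,e(b),b)$ to be a constant $v(\tau r)$, independent of $b$ and in particular of $e(b)$. This completes the induction and gives
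$$v(\tau)=w(\tau)+\sum_{r\in e}v(\tau r),\qquad v(\tau r e')=v(\tau r)\quad\text{for all }e'.$$
These numbers are non-negative, and evaluating $V$ in finite rational models shows that they are rational.

The schedule uses conditionals to keep track of its trace $\tau$. It aborts if $v(\tau)=0$. Otherwise it stops with probability $w(\tau)/v(\tau)$ and takes role $r$ with probability $v(\tau r)/v(\tau)$. It is finite because $v$ vanishes on traces of length $n$.

If $\|\phi_a\|=0$, the schedule aborts at once. If $\|\phi_a\|=1$, its choice probabilities telescope, so it follows a path $p$ of length less than $n$ and then stops with probability $\Pr(p)\,w(p)$. By Lemma 4.4 it is equivalent to $\phi$. ∎

**Finite models.** The proofs apply the hypotheses on $\phi$ only to auxiliary models that are finite whenever the given models are. The final model is used only in Lemma 2.2, which does not involve $\phi$. The same proofs therefore establish both theorems over finite models.

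## 7 Limits of the Results

Approximation, backtracking and the restriction on connectives are all needed in Theorem 3.6.

**Proposition 7.1.** *Suppose that the signature contains a role $r$ and an atomic concept $A$.*

1. *The safe substochastic $\mathsf{FO}(\mathsf P)$-formula $x\mathsf P_r\lceil z:z=y\sqcap A(x)\sqcap A(z)\rceil$ is not equivalent to any program.*
2. *The formula of Example 3.4 cannot be approximated by programs in which guarded choice $(C?;\pi)+(\neg C?;\pi')$ replaces preferential union.*
3. *There is a continuous connective $c:[0,1]^2\to[0,1]$ such that some safe substochastic formula of $\mathsf{FO}^+(\mathsf P)$ extended by $c$ cannot be approximated by programs in the sense of Theorem 3.6.*

In Theorem 3.7, it is not enough that $\phi$ is substochastic. The program $\frac12?;A?;r$ is metrically safe, since $\frac12A\cdot\mathsf Pr.\,F$ is non-expansive. It depends on $A$, so it is not a schedule. Example 3.4 also depends on $A$, so by Theorem 3.7 it is a safe role that is not metrically safe.

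## 8 Conclusions

Composition, tests and retry on failure generate, up to approximation in total variation, all safe substochastic constructors definable in probabilistic fuzzy first-order logic. Among the definable constructors that yield proper roles, exactly the schedules preserve behavioural distance.

Two questions remain. Theorem 5.2 gives a Hölder bound on densities, and we do not know whether a Lipschitz bound holds. We also have no syntax for the metrically safe formulae that are only substochastic.

## A Appendix: Omitted Proofs

### Proof of Lemma 3.3

Substochasticity and safety follow by induction on programs. For safety, we use that bounded morphisms preserve the values of concepts and the mass of safe programs.

The operators $\langle\pi\rangle$ satisfy
$$\langle r\rangle f(a)=\mathrm E_{r_a}f,\qquad\langle C?\rangle f=C\cdot f,\qquad\langle\pi;\pi'\rangle f=\langle\pi\rangle\langle\pi'\rangle f,$$
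$$\langle\pi\triangleright\pi'\rangle f=\langle\pi\rangle f+(1-\langle\pi\rangle1)\cdot\langle\pi'\rangle f .$$
For $[0,1]$-valued $f$, the last sum is at most $1$, so it can be written with $\oplus$. Concepts translate into formulae in the standard way. Applying the equations to the formula $x=y$, with $y$ as a parameter, thus defines $\pi$.

Sums and products preserve bounded Lipschitz functions, and $\langle r\rangle$ turns a $[0,1]$-valued $d_j$-Lipschitz function into a $d_{j+1}$-Lipschitz one. This gives the claims about the mass $\langle\pi\rangle1$. ∎

### Proof of Lemma 4.1

Let $\delta$ be the maximum on the right-hand side. We may assume $\delta<1$, so that $a=b$ iff $a'=b'$.

*Gluing.* Take the disjoint union of the two domains and identify $b,b'$ to a single marked state $*$. All other states keep their labels and rows. Let $\mathcal K$ give $*$ the labels and rows of $b$, and let $\mathcal K'$ give it those of $b'$. The inclusions $\mathcal I\to\mathcal K$ and $\mathcal J\to\mathcal K'$ are bounded morphisms of marked models.

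For every state $c$ and every $j\le n$, the two versions of $c$ in $\mathcal K$ and $\mathcal K'$ have $d_j^\bullet$-distance at most $\delta$. For $*$ this holds by the definition of $\delta$. For other states it follows by induction on $j$, since their labels and rows agree.

*Splitting.* Let $\ell$ be the number of variables of $\phi$, including $x$ and $y$, and let $N>\ell$. Obtain $\mathcal K_N$ and $\mathcal K'_N$ by replacing each $c\neq*$ by $N$ copies, which share equally every transition into $c$. The projections are bounded morphisms of marked models, and the fibre over $*$ is $\{*\}$. By safety, $\phi^{\mathcal I}(a,b)=\phi^{\mathcal K_N}(\tilde a,*)$ for any $\tilde a$ over $a$, and likewise for $\mathcal J$ and $\mathcal K'_N$.

Call assignments $\bar c$ in $\mathcal K_N$ and $\bar c'$ in $\mathcal K'_N$ of the $\ell$ variables *matched* if they satisfy the same equalities and have $*$ in the same positions. We claim that for each subformula $\psi$, of depth $j$, there is a constant $L_\psi$, independent of the models and of $N$, such that for matched assignments
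$$|\psi(\bar c)-\psi(\bar c')|\le L_\psi\big(\theta+\delta+\tfrac1N\big),\qquad\text{where }\theta=\max_id_j^\bullet(c_i,c_i').$$
Atomic formulae are immediate, and all connectives are Lipschitz. Two cases remain.

*Case $\exists z.\,\chi$.* Let $c$ be a value for $z$ on one side. If $c$ is $*$ or the value of another variable, answer with the corresponding state on the other side. Otherwise answer with an unused copy of the same underlying state. The new assignments are matched, and the new pair has distance at most $\max(\theta,\delta)$. Now apply the induction hypothesis.

*Case $x_i\mathsf P_r\lceil z:\chi\rceil$.* Here $j\ge2$. If $r$ is enabled at neither of $c_i,c_i'$, both values are $0$. If it is enabled at just one, then $\theta=1$. Otherwise draw $(c,c')$ from a coupling of the two rows with $\mathrm E\,d^\bullet_{j-1}\le\theta+1/N$.

The updated assignments can fail to match in only two ways. First, $c$ or $c'$ may equal an unmarked value of another variable. This has probability at most $2\ell/N$. Second, exactly one of $c,c'$ may be $*$. Then $d_{j-1}^\bullet(c,c')=1$, so this has probability at most $\theta+1/N$. By the induction hypothesis, the two expectations differ by at most
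$$\tfrac{2\ell+1}N+\theta+L_\chi\big(2\theta+\delta+\tfrac2N\big).$$
This proves the claim.

Apply the claim to $\phi$, assigning states over $a,a'$ to $x$ and $*$ to all other variables, and let $N\to\infty$. The lemma follows with $L=\max(1,2L_\phi)$. ∎

### Proof of Lemma 4.3

Write $\Phi(\bar t)$ for the left-hand side. Fix $i$ and write $t_i=t'+t''$ with $t',t''>0$. In $\mathcal I[p;\bar t]$, replace the tail $\hat a_i,\dots,\hat a_k$ by two copies, entered from $\hat a_{i-1}$ with probabilities $t'$ and $t''$. Let $\alpha',\alpha''$ be the values of $\phi$ from $\hat a_0$ to the ends of the two tails.

Merging the tails is a bounded morphism, so $\Phi(\bar t)=\alpha'+\alpha''$. Sending the second tail to $a_i,\dots,a_k$ is a bounded morphism onto the model with $t'$ in place of $t_i$. So $\alpha'$ is the value of $\Phi$ with $t'$ in place of $t_i$, and symmetrically for $\alpha''$.

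Thus $\Phi$ is additive in each argument. A non-negative additive function on $(0,p_i]$ is monotone and respects rational multiples, so it is linear. ∎

### Proof of Lemma 4.4

Fix $a$ in $\mathcal I$. Let $\mathcal U$ extend $\mathcal I$ by a new state for each path from $a$ of length less than $n$, labelled like the last state $c$ of that path. A path $p$ of length less than $n-1$ moves by $r$ to $p\,r\,c'$ with probability $r(c,c')$. A path of length $n-1$ has the rows of $c$. Write $o$ for the path of length $0$.

Sending each path to its last state, and fixing $\mathcal I$, is a bounded morphism $\mathcal U\to\mathcal I$. Hence
$$\phi^{\mathcal I}(a,b)=\phi^{\mathcal U}(o,b)+\sum_{p\text{ ends in }b}\phi^{\mathcal U}(o,p).$$

The first term vanishes. To see this, take two disjoint copies of $\mathcal I$. Let $b_1$ be $b$ in the first copy and $a_2$ be $a$ in the second. Safety for the inclusion of the second copy gives $\phi(a_2,b_1)=0$. Now mark $b$ in $\mathcal U$ and mark $b_1$. Then $d_n^\bullet(b,b_1)=0$. Also $d_n^\bullet(o,a_2)=0$, because $b$ is at least $n$ steps from $o$. Lemma 4.1 gives $\phi^{\mathcal U}(o,b)=0$.

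For each $p$, map $\mathcal U$ to $\mathcal I[p;(p_1,\dots,p_k)]$ as follows. The prefixes of $p$ go to $\hat a_0,\dots,\hat a_k$, all other paths go to their last states, and $\mathcal I$ is fixed. This is a bounded morphism whose fibre over $\hat a_k$ is $\{p\}$. So $\phi^{\mathcal U}(o,p)=w(p)\Pr(p)$. ∎

### Proof of Lemma 4.5

Let $p,p'$ lie in $\mathcal I,\mathcal J$, and put $\delta=d_n(p,p')$ and $\bar t=(t,\dots,t)$. Mark $\hat a_k$ in $\mathcal I[p;\bar t]$ and $\hat b_k$ in $\mathcal J[p';\bar t]$. No mark is reachable from the original states, so $d_j^\bullet=d_j$ on them.

We show that $d_j^\bullet(\hat a_i,\hat b_i)\le2j\delta$ for all $i$, by induction on $j\le n$. The case $j=0$ is trivial. For $j\geq1$, labels and unmodified rows contribute at most $\delta$. Let $f$ be non-expansive for $d_{j-1}^\bullet$. For $r=r_{i+1}$, the expectation of $f$ under the modified row of $\hat a_i$ is
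$$\mathrm E_{r_{a_i}}f-t\,f(a_{i+1})+t\,f(\hat a_{i+1}).$$
This differs from its counterpart for $\hat b_i$ by at most $\delta+\delta+2(j-1)\delta$, which completes the induction. Now apply Lemmas 4.1 and 4.3. ∎

### Proof of Lemma 5.1

Let $\eta=\|\mathcal K-\mathcal K'\|\le2$. We may assume $\eta>0$. For $s\in[0,\eta]$, interpolate labels and rows by
$$\mathcal K_s=\mathcal K+\tfrac s\eta(\mathcal K'-\mathcal K).$$
This is a model by compatibility. Let $t_0>0$ be a lower bound on the step probabilities of $p$ in both models. For $\bar t\in(0,t_0]^k$, the models $\mathcal K_s[p;\bar t]$ all have the same finite domain.

Define the *norm* of a polynomial in $s,\bar t$ as the sum of the absolute values of its coefficients. This norm is submultiplicative. Each label of $\mathcal K_s[p;\bar t]$ is an affine polynomial of norm at most $2$. The entries of each row are affine polynomials whose norms sum to at most $4$.

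*Claim.* For every formula $\psi$ there are $D_\psi,M_\psi\geq1$, depending only on $\psi$, with the following property. Under any assignment, the value of $\psi$ is continuous in $(s,\bar t)$. Moreover, there is a finite set of polynomials of degree at most $D_\psi$ and norm at most $M_\psi$ such that, at each point, the value of $\psi$ equals the value of one of them.

Continuity holds because the domain is finite. We construct the sets by induction on $\psi$.

- Atomic formulae need a single polynomial.
- For $\neg$, $\ominus q$, $\oplus$ and product, take the polynomials $1-h$, $h-q$, $h+h'$ and $hh'$, respectively, together with $0$ and $1$. Here $h,h'$ range over the sets for the arguments.
- For $\sqcap$, take the union of the two sets.
- For $\exists z.\,\chi$, take the union of the sets for $\chi$ over the finitely many values of $z$. This increases neither the degree bound nor the norm bound.
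- For $x\mathsf P_r\lceil z:\chi\rceil$ at $c$, take all sums $\sum_{c'}r(c,c')\,h_{c'}$, with $h_{c'}$ from the set for $\chi$ at $z=c'$. These have degree at most $D_\chi+1$ and norm at most $4M_\chi$.

This proves the claim.

Write $w(s)$ for the density of $p$ in $\mathcal K_s$. By Lemma 4.3, the value of $\phi(\hat a_0,\hat a_k)$ is
$$\Phi(s,\bar t)=w(s)\,t_1\cdots t_k,$$
so $w$ is continuous. Let $H$ be the set of polynomials for $\Phi$, and let $Z\neq0$ be the product of all differences of distinct members of $H$.

For all but finitely many $s\in(0,\eta)$, the polynomial $Z(s,\cdot)$ is non-zero. For such an $s$, choose $\bar t\in(0,t_0)^k$ with $Z(s,\bar t)\ne0$. The members of $H$ take distinct values at $(s,\bar t)$. By continuity, $\Phi$ agrees with a single $h\in H$ on a neighbourhood of this point. Hence $w$ is differentiable at $s$, and
$$|w'(s)|=|\partial_s\partial_{t_1}\cdots\partial_{t_k}h(s,\bar t)|\le M_\phi\,D_\phi^{\,n}\,2^{D_\phi}=:L'.$$
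Here we use $k+1\le n$ and the fact that all coordinates lie in $[0,2]$.

A continuous function whose derivative is bounded by $L'$ outside a finite set is $L'$-Lipschitz. So $|w(\eta)-w(0)|\le L'\eta$. ∎

### Proof of Theorem 5.2

Let $p=a_0r_1\cdots a_k$ lie in $\mathcal I$ and $p'=b_0r_1\cdots b_k$ in $\mathcal J$.

*Finite models.* Suppose first that both models are finite. For $0\le j\le n$ put $\delta_j=\delta^{2^{j-n}}$, so that $\delta_n=\delta$ and $\delta_j=\delta_{j-1}^2$. We construct compatible models $\mathcal K,\mathcal K'$.

Both contain the disjoint union of $\mathcal I$ and $\mathcal J$ unchanged. They also contain all triples $(a,b,j)$ with $a\in\Delta^{\mathcal I}$, $b\in\Delta^{\mathcal J}$, $j\le n$ and $d_j(a,b)\le\delta_j$. Triples with $j=0$ have zero labels and zero rows.

For $j\ge1$ we have $e(a)=e(b)$, since $\delta_j<1$. The triple $(a,b,j)$ has the labels of $a$ in $\mathcal K$ and those of $b$ in $\mathcal K'$, and its enabled roles are $e(a)$. For each $r\in e(a)$, choose a coupling $\mu$ of $r_a,r_b$ with $\mathrm E_\mu d_{j-1}\le\delta_j$. Such a coupling exists because the infimum is attained in finite models. In both models, send the mass $\mu(a',b')$ to $(a',b',j-1)$ if this triple is a state. Otherwise send it to $a'$ in $\mathcal K$ and to $b'$ in $\mathcal K'$.

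By Markov's inequality, the mass of the second kind is at most $\delta_j/\delta_{j-1}=\delta_{j-1}\le\delta_0$. So labels differ by at most $\delta_0$ and rows by at most $2\delta_0$. By induction on $j$, the triple $(a,b,j)$ has $d_j$-distance $0$ from $a$ in $\mathcal K$ and from $b$ in $\mathcal K'$.

Now add states $c_0,\dots,c_k$, where $c_i$ is a copy of $(a_i,b_i,n)$. For $i<k$, divert a small mass $t>0$ in the $r_{i+1}$-row of $c_i$ to $c_{i+1}$. In $\mathcal K$, take this mass from a successor at $d_{n-1}$-distance $0$ from $a_{i+1}$. Such a successor exists because $r_{i+1}(a_i,a_{i+1})>0$. In $\mathcal K'$, do the same with $b_{i+1}$.

Let $p^*=c_0r_1\cdots r_kc_k$. Downward induction on $i$ shows that $d_n(p^*,p)=0$ in $\mathcal K$ and $d_n(p^*,p')=0$ in $\mathcal K'$. By Lemmas 4.5 and 5.1,
$$|w(p)-w(p')|=|w^{\mathcal K}(p^*)-w^{\mathcal K'}(p^*)|\le L'(2\delta_0+2t).$$
Let $t\to0$.

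*Arbitrary models.* Let $\zeta>0$, and let $X_0$ be the set of states of $p$. Choose finite sets $X_0\subseteq\dots\subseteq X_n$ such that each row of each state in $X_j$ has mass at most $\zeta$ outside $X_{j+1}$. Restrict $\mathcal I$ to $X_n$, redirecting to $a_0$ all mass that leaves $X_n$.

By induction on $j$, each state of $X_{n-j}$ has $d_j$-distance at most $j\zeta$ from its original. The step probabilities of $p$ have not decreased. By Lemma 4.5, the density of $p$ in the finite model therefore tends to $w(p)$ as $\zeta\to0$. Do the same for $\mathcal J$, apply the finite case with $\delta+2n\zeta<1$, and let $\zeta\to0$. ∎

### Proof of Lemma 6.1

There are finitely many role words of length less than $n$, and the paths from $a$ with a given word have total probability at most $1$. So it suffices to fix a word $r_1\cdots r_k$ and approximate $u$ uniformly on the paths with that word.

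Choose $\delta>0$ such that $d_j(p,p')\le2\delta$ implies $|u(p)-u(p')|\le\epsilon$. Take concepts $D_1,\dots,D_l$ from Lemma 2.2 for this $\delta$. Let $\mathbf v(p)\in[0,1]^{l(k+1)}$ list their values at the states of $p$. Then
$$\|\mathbf v(p)-\mathbf v(p')\|_\infty\le\delta\quad\text{implies}\quad|u(p)-u(p')|\le\epsilon .$$
The cube is totally bounded, so $u$ is bounded, say by $B$. The function
$$G(\mathbf v)=\inf_{p'}\Big(u(p')+\tfrac B\delta\|\mathbf v-\mathbf v(p')\|_\infty\Big)$$
is continuous and non-negative, and $u(p)-\epsilon\le G(\mathbf v(p))\le u(p)$.

The Bernstein polynomials of $G$ converge to it uniformly. They are non-negative combinations of products of coordinates and their complements. Round the coefficients to non-negative rationals, and split each into summands in $[0,1]$. Every resulting term, evaluated at $\mathbf v(p)$, is a rational $q\in[0,1]$ times a product of values of concepts $D_i$ and $\neg D_i$ at given positions of $p$. This is the weight that $p$ receives in the chain that starts with $q?$, follows $r_1,\dots,r_k$, and performs these tests at these positions. ∎

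### Proof of Lemma 6.2

Let $N\ge l$, and let $\beta$ be the row at $a$ of the displayed program. Then
$$N\beta=\sum_{i}(\gamma_i)_a\prod_{h<i}\big(1-\tfrac1N\|(\gamma_h)_a\|\big),$$
so $\|N\beta\|\le l$ and $\|N\beta-S_a\|\le l^2/N$. Moreover,
$$(\pi_N)_a=\beta\sum_{i=0}^{N-1}(1-\|\beta\|)^i=g_N(\|N\beta\|)\,N\beta,\qquad g_N(s)=\frac1N\sum_{i=0}^{N-1}\Big(1-\frac sN\Big)^i .$$
The functions $g_N$ converge to $g$ uniformly on $[0,l]$. The claim follows from (1). ∎

### Proof of Lemma 6.3

*Mass.* Suppose that $e(a)=e(b)$. Add to the disjoint union of the two models a state $c$ whose labels and rows are the averages of those of $a$ and $b$. Interpret $F$ as $1$. Let $\rho$ be $\frac12$ at $(a,c)$, zero on the diagonal and $1$ elsewhere. Lemma 2.3 gives $d^G(a,c)\le\frac12$. The masses at $a$ and $c$ thus differ by at most $\frac12$, and they lie in $\{0,1\}$, so they are equal. The same holds for $b$ and $c$.

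*Combs.* Fix a trace $e_0r_1\cdots r_ke_k$ with $k<n$. If the mass for $e_0$ is $0$, then $w$ vanishes on paths with this trace, by Lemma 4.4. So assume that the mass is $1$.

Fix $t\in(0,1)$. A *comb* consists of the following pairwise disjoint parts.

- A *spine* $c_0,\dots,c_k$, with arbitrary labels and $e(c_i)=e_i$.
- For each $i$ and each $r\in e_i$, two *legs*. A leg is a model together with a probability distribution on its states.

Let $\lambda_{i,r}$ be the average of the distributions of the two legs for $(i,r)$. The $r$-row of $c_i$ is $\lambda_{i,r}$, except when $i<k$ and $r=r_{i+1}$. In that case it is $(1-t)\lambda_{i,r}$ plus mass $t$ at $c_{i+1}$.

Let $p$ be a path in $\mathcal I$ with the given trace and all step probabilities at least $t$. Taking copies of $\mathcal I$ as legs, we obtain a comb with a bounded morphism onto $\mathcal I[p;(t,\dots,t)]$ that sends $c_i$ to $\hat a_i$ and the legs to $\mathcal I$. In this comb, $\phi(c_0,c_k)=t^kw(p)$. Any two paths admit a common $t$, so it suffices to show that $\phi(c_0,c_k)$ is the same in all combs.

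Any two combs are connected by finitely many moves of two kinds: changing the spine labels by at most $\frac12$, and replacing one leg. Moves are reversible. It is therefore enough to prove $\phi^{\mathcal B'}(c_0,c_k)\le\phi^{\mathcal B}(c_0,c_k)$ for a single move from $\mathcal B$ to $\mathcal B'$. Call a state *common* if it lies outside the replaced leg; in a label move, all states are common.

*The shift.* We construct a map $M:\Delta^{\mathcal B'}\to[0,1]$ with three properties.

- $M$ is *harmonic*: $\mathrm E_{r_c}M=M(c)$ for all $c$ and all $r\in e(c)$.
- At each common state $c$, we have $M(c)\le\frac12$, and the labels in $\mathcal B$ and $\mathcal B'$ differ by at most $M(c)$.
- $M=1$ on the new leg, if there is one.

For a label move, take $M=\frac12$. Otherwise, suppose that the replaced leg belongs to $(i,r)$. It has some total weight $\omega\le\frac12$ in the $r$-row of $c_i$. Put $M=1$ on the new leg and $M(c_h)=t^{i-h}\omega$ for $h\le i$. Let $s_h=r_{h+1}$ for $h<i$, and let $s_i=r$.

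Each remaining leg, and the rest of the spine together with its legs, is attached to a unique $c_h$ with $h\le i$ by a unique role $s$. On that part, put $M=0$ if $s=s_h$ and $M=M(c_h)$ otherwise. At $c_h$, the $s_h$-row then has expectation $t\,M(c_{h+1})$ if $h<i$ and $\omega$ if $h=i$. Both equal $M(c_h)$. On all other non-zero rows, $M$ is constant and equal to its value at the source. So $M$ is harmonic.

*Comparison.* First compare the interpretations $F=1-M$ and $F=0$ on $\mathcal B'$. Lemma 2.3 applies with $\rho(c,c)=1-M(c)$, with $\rho=1$ off the diagonal, and with diagonal couplings. Metric safety gives $\langle\phi\rangle^{\mathcal B'}(1-M)(c_0)\le1-M(c_0)$. Since the mass at $c_0$ is $1$,
$$\langle\phi\rangle^{\mathcal B'}M(c_0)\ge M(c_0).\tag{3}$$

Next let $f$ be $\frac12$ at $c_k$ and $0$ elsewhere. Compare $F=f$ on $\mathcal B$ with $F=f+M$ on $\mathcal B'$; note that $f+M\le1$. Put $\rho(c,c)=M(c)$ for common $c$, and $\rho=1$ on all other pairs. Couple common states diagonally, and couple the old leg with the new one arbitrarily. By the three properties of $M$, Lemma 2.3 applies. Metric safety gives
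$$\tfrac12\phi^{\mathcal B'}(c_0,c_k)+\langle\phi\rangle^{\mathcal B'}M(c_0)-\tfrac12\phi^{\mathcal B}(c_0,c_k)\le M(c_0).$$
Together with (3), this is the required inequality. ∎

### Proof of Lemma 6.4

Schedules are clearly substochastic. By induction on $\sigma$, the property $\langle\sigma\rangle F$ is non-expansive for some $d_j$ with $j\ge1$, and hence for $d^G$. The cases $\mathsf{skip}$ and $\mathsf{abort}$ are immediate. Prefixing a role raises $j$ by one, and convex combinations preserve non-expansiveness. Conditionals preserve it because states with different enabled roles have distance $1$.

For definability, let $k$ bound the number of steps of $\sigma$. Take a variable $z_\alpha$ for each role word $\alpha$ of length at most $k$, using $x$ for the empty word. Bind the other variables, shorter words outermost, by the operations
$$\chi\ \mapsto\ z_\alpha\mathsf P_r\lceil z_{\alpha r}:\chi\rceil\ \sqcup\ \big(\neg\,z_\alpha\mathsf P_r\lceil z:1\rceil\sqcap\chi[z_\alpha/z_{\alpha r}]\big).$$
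This draws $z_{\alpha r}$ from the $r$-row of $z_\alpha$ if $r$ is enabled there, and otherwise sets $z_{\alpha r}=z_\alpha$.

For fixed values of the variables, run $\sigma$ from $x$ so that an $r$-step at $z_\alpha$ leads to $z_{\alpha r}$, or aborts if $r$ is not enabled. Consider the probability, over the coins of $\sigma$, that this run stops at $y$. It is a rational number in $[0,1]$, determined by the finitely many two-valued formulae $z_\alpha=y$ and $z_\alpha\mathsf P_r\lceil z:1\rceil$. It is therefore the value of a formula $\chi$ that is a disjunction of conjunctions of these formulae, their negations and rational constants.

A run draws on each sample at most once, so averaging $\chi$ over the samples gives $\sigma(x,y)$. ∎
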